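# Local stabilization of smooth discrete-time systems via finite-step control Lyapunov functions: a Hautus test of all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth discrete-time systems near an equilibrium whose linearization satisfies $\operatorname{rank}[A,B]=n$ but need not be stabilizable. From the Taylor coefficients we construct a weighted norm, and we prove that four properties are equivalent:

- some causal controller achieves local exponential stability, with Hölder dependence on the initial state and finite gain from actuator disturbances;
- a continuous periodic state feedback achieves this;
- the weighted norm is a local finite-step control Lyapunov function, with linear decay and proportional inputs;
- a Hautus-type test holds.

The test consists of an eigenvalue condition and a sign condition. The latter concerns only eigenvalues in $[1,\infty)$ that the input reaches at even order. If there are none, the eigenvalue condition alone decides. For general polynomial systems the four properties are undecidable.

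## 1. Introduction

A design based on a control Lyapunov function can only start once such a function is known. Finite-step control Lyapunov functions (fs-CLFs) ease this requirement, because they need to decrease only after $M$ steps. Noroozi, Geiselhart, Grüne and Wirth [1] derived model predictive control (MPC) schemes from them; see [3, 4] for later developments. Their converse theorem, which extends [2], shows that a measurement function $\omega$ is a fs-CLF whenever the system is exponentially stabilizable with respect to $\omega$.

Two questions remain for the designer: which $\omega$ should be tried, and does it work for any $M$? If the linearization is stabilizable, every norm works locally, and the Hautus test [5] recognizes this case. Otherwise all norms can fail although the system is stabilizable (Example 15).

We answer both questions locally, for unconstrained $C^\infty$ systems with $\operatorname{rank}[A,B]=n$. Every sampled-data model of a smooth differential equation satisfies this rank condition. We construct a weighted norm $\omega$ and prove that it is a fs-CLF, with linear decay and proportional inputs, exactly when the system is exponentially stabilizable with finite gain from actuator disturbances (Definition 2). Memory and discontinuity are of no help for this purpose, since a continuous periodic feedback then exists.

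There are just two obstructions. Either an unstable mode is not reached by the input at any finite order, or a real unstable mode is reached at even order and can be pushed to one side only. Thus all modes that the input reaches at finite order are harmless if they rotate, alternate in sign, decay, or are reached at odd order.

The proof relies on the finite-step relaxation. The controller first moves the state away from the equilibrium, onto a trajectory with controllable linearization, and then follows that trajectory back. Such trajectories are constructed order by order, by adding excursions that are far apart in time.

Several ingredients have precedents in continuous time. Weighted approximations are developed in [6, 7], and Proposition 5 is a discrete-time counterpart. Their use for stabilization and MPC is well established [8–10]. Working along a trajectory with controllable linearization is Coron's return method, which also yields periodic feedbacks [11, 12]. The work closest to ours is that of Coron and Rivas [13], who obtain time-varying feedbacks from sufficient conditions on a quadratic approximation. Cerpa and Crépeau [14] use the drift to rotate directions obtained at second order. The role of parity goes back to the Hermes–Sussmann condition for small-time controllability [15]; see [16, 17] for signed obstructions and recent refinements. Positive eigenvalues play a similar special role for linear systems with positive inputs [18, 19]. Our contribution is a condition that is both necessary and sufficient, at all orders, and without any controllability assumption.

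Section 2 fixes notation. Section 3 defines the stabilizability notions and constructs $\omega$. Section 4 contains the test, its proof and its consequences, and Section 5 lists open questions.

## 2. Notation

We write $|\cdot|$ for the Euclidean norm and $\mathbb N=\{0,1,\dots\}$. Constants $C$ may change from line to line. The *unstable subspace* of a real matrix is its real spectral subspace for the eigenvalues with $|\lambda|\ge1$. On this subspace the negative powers of the matrix grow at most polynomially.

States are split into possibly empty blocks, $x=(x_1,\dots,x_K)$, with subvectors $x_{<k}$, $x_{\le k}$ and $x_{>k}$. Entries of $x_k$ have *weight* $k$, inputs have weight $1$, and weights add in monomials. We set
$$\delta_rx=(rx_1,r^2x_2,\dots,r^Kx_K),\qquad \omega(x)=\max_k|x_k|^{1/k}.$$
The same symbols apply to subvectors, and an empty maximum is $0$. For $|x|\le1$,
$$|x|/\sqrt K\le\omega(x)\le|x|^{1/K}.\tag{1}$$
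A feedback $\kappa$ is *homogeneous* if $\kappa(\delta_rx)=r\kappa(x)$ for all $r>0$.

We use three standard algebraic facts. The ring of real polynomials in $n$ variables is Noetherian. Its chains of prime ideals have at most $n$ strict inclusions. Algebraically independent polynomials have a Jacobian of full row rank outside a proper algebraic set.

## 3. Preliminaries

### 3.1. Finite-step control Lyapunov functions and finite gain

Consider
$$x(t+1)=g(x(t),u(t)),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{2}$$
with solutions $x(t,\xi,\mathbf u)$. Throughout, $g$ is $C^\infty$ near $(0,0)$, $g(0,0)=0$, and the matrices $A=\partial_xg(0,0)$ and $B=\partial_ug(0,0)$ satisfy
$$\operatorname{rank}[A,B]=n.\tag{3}$$

The following is a local version of the notion in [1], with linear decay and a bound on the inputs.

**Definition 1.** A continuous positive definite function $V$ is a *local fs-CLF* if there are $M\ge1$, $c\in(0,1)$, $C>0$ and a map $q$ into $(\mathbb R^m)^M$, not necessarily continuous, such that for all $\xi$ near $0$
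$$|q(\xi)|\le CV(\xi),\qquad V\big(x(M,\xi,q(\xi))\big)\le cV(\xi).$$

The second notion involves no candidate function. It is a local form of input-to-state stability with respect to actuator disturbances [20]. A *controller* is an arbitrary sequence of maps $u(t)=\mu_t(x(0),\dots,x(t))$.

**Definition 2.** System (2) is *finite-gain stabilizable* if there are a controller and constants $a,\rho,C>0$, $\sigma\in(0,1)$ with the following property. Whenever $|x(0)|\le\rho$ and $\sup_t|d(t)|\le\rho$, the solution of
$$x(t+1)=g(x(t),u(t)+d(t))\tag{4}$$
exists for all $t$ and satisfies
$$|x(t)|+|u(t)|\le C\Big(\sigma^t|x(0)|^a+\max_{s<t}\sigma^{t-s}|d(s)|\Big).\tag{5}$$

This property does not depend on the choice of smooth coordinates.

### 3.2. Weighted norms as fs-CLF candidates

Let $E_N(\mathbf u)=x(N,0,\mathbf u)$. Define $L_k\subseteq\mathbb R^n$ as the intersection of the spaces $\ker d\varphi(0)$ over all smooth functions $\varphi$ with
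$$\varphi(E_N(\mathbf u))=O(|\mathbf u|^{k+1})\quad\text{as }\mathbf u\to0,\text{ for every }N.$$
Informally, $L_k$ contains the directions that the input reaches at order at most $k$. We have $\{0\}=L_0\subseteq L_1\subseteq\cdots$, and we put $L=\bigcup_kL_k$.

**Definition 3.** Local coordinates $x=(x_1,\dots,x_K)$ centered at $0$ are *graded*, of depth $K$, if for every $k$ the Taylor series of the $k$th block of $g$ contains only monomials of weight at least $k$. Keeping those of weight exactly $k$ gives the *approximation* $\hat g$:
$$x_k^+=A_kx_k+P_k(x_{<k},u),\qquad k=1,\dots,K.\tag{6}$$
Let $\mathcal R$ be the set of states that (6) can reach from $0$. The coordinates are *adapted* if, in addition, no nonzero polynomial in $x_{<K}$ vanishes on $\mathcal R$.

In graded coordinates, $A$ is block upper triangular with diagonal blocks $A_k$. Taylor's theorem gives
$$\delta_{1/r}\,g(\delta_rx,ru)\to\hat g(x,u)\qquad(r\downarrow0),\tag{7}$$
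uniformly on compact sets. In particular, $\omega(g(x,u))\le C(\omega(x)+|u|)$ near $(0,0)$. For every real $r$, the map $(x,u)\mapsto(\delta_rx,ru)$ sends trajectories of (6) to trajectories of (6).

**Remark 4.** By (3), $A+BF$ is invertible for some $F$. Replacing $u$ by $u+Fx$ composes each $E_N$ with a local diffeomorphism of the inputs that fixes $0$. It changes (6) only by a linear feedback in $x_1$. Hence it preserves the spaces $L_k$, adapted coordinates, $\mathcal R$, the matrices $A_k$ for $k\ge2$, and the condition $P_K=0$ for $K\ge2$. By (1), it also preserves the stabilizability properties in Theorem 8. In the proofs up to and including that theorem we therefore assume that $A$ is invertible. Each $\hat g(\cdot,u)$ then has a polynomial inverse.

**Proposition 5.** *For every $K\ge1$, a polynomial change of variables yields adapted coordinates of depth $K$. In any such coordinates,*
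$$L_k=\{x: x_{>k}=0\}\qquad\text{for }k<K.\tag{8}$$
*If $K\ge2$ and $L_{K-1}=L$, the coordinates can be chosen with $P_K=0$.*

*Proof.* Any coordinates are adapted of depth $1$. Suppose that adapted coordinates of depth $K$ are given. Let $I$ be the ideal of polynomials vanishing on $\mathcal R$. Since $\mathcal R$ is dilation invariant, $I$ is spanned by weighted homogeneous polynomials.

No nonzero homogeneous element of $I$ has weight less than $K$. One of weight $K$ has the form $c^\top x_K+Q(x_{<K})$ and is determined by $c$. Let $\zeta=(\zeta_1,\dots,\zeta_s)$ be a basis of these elements, and complete their linear parts in $x_K$ to a basis by linear forms $x'$ in $x_K$. Replacing $x_K$ by $(x',\zeta)$ is a polynomial change of variables that commutes with the dilations.

Put $\nu(x)=\dim\{dQ(x):Q\in I\}$. Homogeneous polynomials of weight greater than $K$ have zero differential at $0$, so $\nu(0)=s$. The substitution $Q\mapsto Q\circ\hat g(\cdot,u)$ is a ring automorphism that maps $I$ into $I$. It maps $I$ onto $I$, for otherwise the iterated preimages of $I$ would form a strictly ascending chain. Thus $\nu(\hat g(x,u))=\nu(x)$, and $\nu=s$ on $\mathcal R$.

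Suppose that $I$ contains a nonzero polynomial in $(x_{<K},x')$, and take one of least degree. It is not constant, so one of its partial derivatives lies outside $I$. At some point of $\mathcal R$ its differential is therefore nonzero and independent of $d\zeta_1,\dots,d\zeta_s$. This contradicts $\nu=s$. Hence there is no such polynomial, and $I$ is generated by $\zeta$.

Since $\zeta_i\circ\hat g(\cdot,u)\in I$ for all $u$, every monomial of $\zeta_i\circ\hat g$ contains a factor from $\zeta$. Giving $\zeta$ the weight $K+1$ therefore produces graded coordinates of depth $K+1$. The first $K$ blocks of the new approximation are those of the old one restricted to $\zeta=0$. By the previous paragraph, the new coordinates are adapted.

To prove (8), note that $x_j\circ E_N=O(|\mathbf u|^j)$ by (7). This gives the inclusion $\subseteq$. Conversely, let $\varphi\circ E_N=O(|\mathbf u|^{k+1})$ for all $N$. If the part of lowest weight in the Taylor series of $\varphi$ had weight at most $k$, then by (7) it would be a nonzero polynomial in $x_{<K}$ vanishing on $\mathcal R$. So $d\varphi(0)$ involves only $x_{>k}$.

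Finally, let $L_{K-1}=L$ and take adapted coordinates of depth $K+1$. Block $K$ is empty by (8). Lower the weight of the last block to $K$. The coordinates remain graded, the other blocks of (6) are unchanged, and $P_K=0$. ∎

By (8), the spaces $L_k$ are $A$-invariant, and $A_k$ represents $A$ on $L_k/L_{k-1}$ for $k<K$.

For $k<K$, let $\Sigma_k$ be the system formed by the first $k$ equations of (6). The state space of $\Sigma_0$ is a point. An input of length $N$ is *regular* for $\Sigma_k$ if the map $\mathbf u\mapsto x_{\le k}(N)$, with initial state $0$, is a submersion at that input.

**Lemma 6.** *In adapted coordinates, for $k<K$ and $N\ge n$, the regular inputs of length $N$ form the complement of a proper algebraic set.*

*Proof.* Let $I_N$ be the ideal of polynomials vanishing at all states that (6) reaches from $0$ at time $N$. It is the kernel of a homomorphism into a polynomial ring, hence prime. Leading zeros in the input show that $I_{N+1}\subseteq I_N$. Moreover,
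$$I_{N+1}=\{Q:\ Q\circ\hat g(\cdot,u)\in I_N\text{ for all }u\}.$$
The chain is thus constant after its first equality, and $I_N=I$ for $N\ge n$. So the entries of $x_{\le k}(N)$ are algebraically independent polynomials in $\mathbf u$, which gives the claim. ∎

Since $I=I_n$, each step in the construction of adapted coordinates is linear algebra on finitely many Taylor coefficients.

## 4. A Hautus test for fs-CLFs

### 4.1. The test

Fix $K\ge2$ with $L_{K-1}=L$, and adapted coordinates of depth $K$ with $P_K=0$. Then $A_K$ represents $A$ on $\mathbb R^n/L$. Our candidate is the weighted norm $\omega$ in these coordinates.

**Definition 7.** Let $k<K$ be even. A *one-sided unstable mode* of order $k$ is a nonzero real row vector $\eta$ such that $\eta A_k=\lambda\eta$ for some $\lambda\ge1$ and, for some constant $C$,
$$\eta x_k\ge-C\,\omega(x_{<k})^k\qquad\text{for all }x\in\mathcal R.\tag{9}$$

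**Theorem 8.** *Let $g$ be $C^\infty$ near $(0,0)$, with $g(0,0)=0$ and $\operatorname{rank}[A,B]=n$. For every choice of $K$ and of coordinates as above, the following are equivalent.*

*(i) System (2) is finite-gain stabilizable.*

*(ii) The weighted norm $\omega$ is a local fs-CLF.*

*(iii) There is a feedback $u(t)=\kappa_t(x(t))$, continuous in $x$ and periodic in $t$, and there are $C>0$, $\sigma\in(0,1)$ such that, for small $|x(0)|$ and $\sup_t|d(t)|$, the solutions of (4) satisfy*
$$\omega(x(t))+|u(t)|\le C\Big(\sigma^t\omega(x(0))+\max_{s<t}\sigma^{t-s}|d(s)|\Big).\tag{10}$$

*(iv) Both of the following hold:*

- **(H1)** *all eigenvalues of $A$ on $\mathbb R^n/L$ have modulus less than $1$;*
- **(H2)** *there is no one-sided unstable mode.*

For a linear system, $L=L_1$ is the controllable subspace, (H2) is void, and (H1) is the Hautus test. The proof occupies the next three subsections.

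### 4.2. Feedback from a single trajectory

A trajectory of $\Sigma_k$ is *decaying* if its state and input tend to zero exponentially. A *regular loop* is a decaying trajectory from $0$ whose input has a regular initial segment.

Let $\gamma$ be a regular loop, with a regular segment of length $N$. The implicit function theorem gives, for each $\xi$ near $0$, a trajectory $\gamma_\xi$ that starts at $\xi$ and coincides with $\gamma$ from time $N$ on. It depends continuously on $\xi$, and $\gamma_0=\gamma$. By dilation, every state is then the start of a decaying trajectory.

**Lemma 9.** *Let $k<K$ and suppose that $\Sigma_k$ has a regular loop. Then there are $M$ and continuous homogeneous feedbacks $\kappa_0,\dots,\kappa_{M-1}$ under which all solutions of $\Sigma_k$ satisfy $\omega(x(M))\le\omega(x(0))/4$. Repeating these feedbacks periodically gives, for some $\sigma<1$,*
$$\omega(x(t))+|u(t)|\le C\sigma^t\omega(x(0)).\tag{11}$$

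*Proof.* Write $\Sigma_k$ as $x^+=f(x,u)$ on a space $X$. We may assume $X\ne\{0\}$. Put $N=n+1$. By Lemma 6, a generic input $\bar u(0),\dots,\bar u(N-1)$ yields a trajectory $\bar x$ from $0$ with two properties:

- $\bar x(t)\ne0$ for $1\le t\le N$;
- the derivative of $x(N)$ with respect to $u(1),\dots,u(N-1)$ is onto.

Indeed, each requirement excludes an algebraic set, and the second can be met with $\bar u(0)=0$. Continue $(\bar x,\bar u)$ as a decaying trajectory.

Let $Y_N=\{\delta_r\bar x(N):r>0\}$. For $t=N-1,\dots,1$ we construct a dilation-invariant submanifold $Y_t\ni\bar x(t)$ and a continuous homogeneous $\kappa_t$ with $\kappa_t(\bar x(t))=\bar u(t)$, such that
$$f(x,\kappa_t(x))\in Y_{t+1}\qquad\text{for }x\in Y_t.$$
The tangent space of $Y_t$ at $\bar x(t)$ will be
$$V_t=\big\{\xi:\ Df(\bar x(t),\bar u(t))(\xi,v)\in T_{\bar x(t+1)}Y_{t+1}\text{ for some }v\big\}.$$

Since $f$ is a submersion, $f^{-1}(Y_{t+1})$ is a manifold. It is invariant under $(x,u)\mapsto(\delta_rx,ru)$, $r>0$. Every nonzero dilation orbit crosses the sphere $\mathbb S=\{|x|=|\bar x(t)|\}$ exactly once, and transversally. Hence $f^{-1}(Y_{t+1})\cap(\mathbb S\times\mathbb R^m)$ is a manifold whose tangent space at $(\bar x(t),\bar u(t))$ projects onto $V_t\cap T_{\bar x(t)}\mathbb S$.

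Choose in this manifold a small closed disc, centered at that point, whose tangent space projects isomorphically onto the same subspace. The disc is the graph of a continuous input function over an embedded disc in $\mathbb S$. Extend this function continuously to $\mathbb S$, and then homogeneously to $X$, to obtain $\kappa_t$. Let $Y_t$ be the union of the dilates of the open disc in $\mathbb S$. This completes the backward step.

The linearization along $\bar x$ can steer every vector at time $1$ to zero at time $N$. So $V_1=X$, and $Y_1$ is a neighborhood of $\bar x(1)$. Put $\kappa_0(x)=\omega(x)\bar u(0)/\tau$. If $\tau>0$ is small and $\omega(x(0))=\tau$, then $x(1)=f(x(0),\bar u(0))$ is close to $\bar x(1)$. Consequently $x(N)=\delta_r\bar x(N)$ with $0<r\le2$.

Let $M\ge N$ be the first time with $\omega(\bar x(M))\le\tau/8$, and set
$$\kappa_t(x)=\frac{\omega(x)}{\omega(\bar x(t))}\,\bar u(t),\qquad N\le t<M.$$
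Then $x(M)=\delta_r\bar x(M)$, so $\omega(x(M))\le\tau/4$. Homogeneity extends the estimate to all initial states. Together with continuity, it also gives (11). ∎

**Lemma 10.** *If (H1) holds and $\Sigma_{K-1}$ has a regular loop, then statement (iii) of Theorem 8 holds.*

*Proof.* Apply the periodic feedback of Lemma 9 to $x_{<K}$. In (6) the last block obeys $x_K^+=A_Kx_K$. After replacing $M$ by a multiple, the whole approximation therefore satisfies $\omega(x(M))\le\omega(x(0))/4$.

By uniform continuity, there is $\tau>0$ such that the approximation with disturbed input satisfies $\omega(x(M))\le1/3$ whenever $\omega(x(0))\le1$ and $|d(t)|\le\tau$. Now consider (4) and put
$$r=\max\Big\{\omega(x(0)),\ \max_{t<M}|d(t)|/\tau\Big\}.$$
For small $r$, rescaling and (7) give
$$\omega(x(M))\le r/2,\qquad \omega(x(t))+|u(t)|\le Cr\quad(t<M).$$
By causality, the second estimate needs only the disturbances before time $t$. Iterating over the periods yields (10) with $\sigma=2^{-1/M}$. ∎

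### 4.3. Construction of regular loops

**Proposition 11.** *If (H2) holds, then $\Sigma_k$ has a regular loop for every $k<K$.*

*Proof.* The claim is trivial for $k=0$. Assume it for $k-1$, and write $y=x_{<k}$, $z=x_k$. Let $Z$ be the unstable subspace of $A_k$, let $\pi$ be the spectral projection onto $Z$, and put $\Lambda=A_k|_Z$. For a decaying trajectory $\gamma$ of $\Sigma_{k-1}$ define
$$J(\gamma)=\sum_{t=0}^\infty\Lambda^{-t-1}\pi P_k(y(t),u(t))\in Z.$$
If $\pi z(0)=-J(\gamma)$, then
$$\pi z(t)=-\sum_{s\ge t}\Lambda^{t-s-1}\pi P_k(y(s),u(s))$$
decays exponentially. The stable part of $z$ does so in any case. We then obtain a decaying trajectory of $\Sigma_k$.

Choose an input of length $N$ that is regular for $\Sigma_k$, and let $y_*=y(N)$. Nearby regular inputs keep $y(N)=y_*$ and let $z(N)$ range over an open set. Let $D$ be the closure of the set of values of $J$ on decaying trajectories from $y_*$. It suffices to prove $D=Z$, because one of these inputs can then be continued to a regular loop of $\Sigma_k$.

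Let $\mathcal J$ be the set of values of $J$ on regular loops of $\Sigma_{k-1}$.

*Step 1: $\mathcal J$ spans $Z$.* Continue all the nearby inputs above by one fixed decaying trajectory from $y_*$. The resulting values of $J$ are $\Lambda^{-N}\pi z(N)$ plus a constant. They fill an open subset of $Z$.

*Step 2: no left eigenvector of $\Lambda$ with a positive eigenvalue is nonnegative on $\mathcal J$.* Suppose that $\eta$ is such a vector. Its eigenvalue satisfies $\lambda\ge1$.

If $k$ is odd, the symmetry $(y,u)\mapsto(\delta_{-1}y,-u)$ gives $\mathcal J=-\mathcal J$. Then $\eta$ vanishes on $\mathcal J$, contradicting Step 1.

Let $k$ be even. Suppose that $(y,z)$ is reached from $0$ at time $T$ by an input that is regular for $\Sigma_{k-1}$. Continuing with the feedback of Lemma 9 for $\Sigma_{k-1}$ gives a regular loop $\gamma$. By (11),
$$0\le\lambda^T\eta J(\gamma)=\eta\pi z+\sum_{t\ge T}\lambda^{T-t-1}\eta\pi P_k(y(t),u(t))\le\eta\pi z+C\omega(y)^k,$$
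where $C$ depends neither on $T$ nor on the input. Any input can be padded with leading zeros and then approximated by regular ones (Lemma 6). So the inequality holds on all of $\mathcal R$. Thus $\eta\pi$ is a one-sided unstable mode, contradicting (H2).

*Step 3: adding a late excursion.* Let $\gamma$ be a decaying trajectory from $y_*$, with states $y(t)$, and let $\gamma'$ be a regular loop of $\Sigma_{k-1}$. For $T\in\mathbb N$ and $r>0$, put $\xi=\delta_{r^{-1/k}}\,y(T)$. If $\xi$ is small, we can follow $\gamma$ up to time $T$ and then follow $\gamma'_\xi$ dilated by $r^{1/k}$. On this decaying trajectory $J$ takes the value
$$J_T(\gamma)+r\Lambda^{-T}J(\gamma'_\xi)\in D,\tag{12}$$
where $J_T$ denotes the partial sum over $t<T$. Suppose that $T\to\infty$ while $1/r$ is bounded by a polynomial in $T$. Then $\xi\to0$, $J_T(\gamma)\to J(\gamma)$ and $J(\gamma'_\xi)\to J(\gamma')$.

*Step 4: $D=Z$.* Let $W$ be a maximal $\Lambda$-invariant subspace with $D+W=D$. As $D$ is nonempty, we must show $W=Z$. Suppose not, and denote passage to $Z/W$ by a bar. The set $\bar D$ is closed.

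Choose $T_i\to\infty$ such that
$$\bar\Lambda^{-T_i}/\|\bar\Lambda^{-T_i}\|\to Q.$$
The limit $Q$ is nonzero and commutes with $\bar\Lambda$. For fixed $j\in\mathbb N$ and $s>0$, use (12) with $T=T_i-j$ and $r=s/\|\bar\Lambda^{-T_i}\|$. This is permitted because $\|\bar\Lambda^{-T_i}\|$ grows at most polynomially. Passing to the limit and taking closures gives
$$\bar D+s\bar\Lambda^jQ\bar v\subseteq\bar D\qquad\text{for all }v\in\mathcal J.$$
Hence $\bar D+\Gamma\subseteq\bar D$, where $\Gamma$ is the closed convex cone generated by the vectors $\bar\Lambda^jQ\bar v$.

By Step 1, $\Gamma$ spans the nonzero invariant subspace $S=\operatorname{im}Q$. Maximality of $W$ forces $\Gamma\ne S$. The linear forms on $S$ that are nonnegative on $\Gamma$ therefore form a nonzero closed convex cone containing no line. The invertible map $\eta_0\mapsto\eta_0\bar\Lambda$ sends this cone into itself. Brouwer's theorem, applied to a compact base of the cone, yields a nonzero $\eta_0$ in it with $\eta_0\bar\Lambda=\lambda\eta_0$ and $\lambda>0$.

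Now $v\mapsto\eta_0Q\bar v$ is a nonzero left eigenvector of $\Lambda$ with eigenvalue $\lambda$, and it is nonnegative on $\mathcal J$. This contradicts Step 2. ∎

### 4.4. Necessity and proof of the theorem

The next lemma shows that Euclidean estimates force weighted ones. This is why the single candidate $\omega$ suffices. Let $\theta\in(0,1)$ exceed the modulus of every eigenvalue of $A$ in the open unit disc. All $O$-terms are uniform in $t$ and in small $\varepsilon>0$.

**Lemma 12.** *Let $1\le\ell\le K$. Suppose that a family of trajectories of (2), indexed by $\varepsilon$, satisfies*
$$|x(t)|+|u(t)|=O(\varepsilon\theta^t),\qquad x(0)=O(\varepsilon^\ell).$$
*Then $x_k(t)=O(\varepsilon^{\min(k,\ell)}\theta^t)$ for all $k$. If $\ell=K-1$, the component of $x_K(0)$ in the unstable subspace of $A_K$ is $O(\varepsilon^K)$.*

*Proof.* Suppose that, for some $j<K$, we have $x_k(t)=O(\varepsilon^{\min(k,j)}\theta^t)$ for all $k$. This holds for $j=1$. Put $w=x_{>j}$, and let $A'$ be the corresponding diagonal block of $A$. Then
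$$w(t+1)=A'w(t)+e(t),\qquad e(t)=O(\varepsilon^{j+1}\theta^t).$$
Indeed, the linear terms involve only $w$. A nonlinear monomial either contains a factor from $w$ and one further factor, or has weight at least $j+1$ in $(x_{\le j},u)$. The Taylor remainder is of higher order.

Split $w=w^s+w^u$ into its stable and unstable parts. Since $w$ decays exponentially,
$$w^u(t)=-\sum_{i\ge t}(A')^{t-i-1}e^u(i)=O(\varepsilon^{j+1}\theta^t).\tag{13}$$
Variation of constants gives $w^s(t)=O\big((|w(0)|+\varepsilon^{j+1})\theta^t\big)$. If $j<\ell$, this proves the hypothesis for $j+1$, and induction gives the first claim. The second is (13) with $j=K-1$ and $t=0$. ∎

*Proof of Theorem 8.* Proposition 11 and Lemma 10 show that (iv) implies (iii). By (1), (iii) implies (i) with $a=1/K$. It also implies (ii): take $d=0$, choose $M$ with $C\sigma^M<1$, and let $q(\xi)$ collect the first $M$ inputs.

It remains to derive (iv) from (i) or from (ii). Each of them gives the following two properties, for some $a>0$ and $\sigma\in(0,1)$.

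**(a)** From every small $x(0)$ there is a trajectory of (2) with $|x(t)|+|u(t)|\le C\sigma^t|x(0)|^a$.

**(b)** For every finite input $\bar{\mathbf u}$ and all small $\varepsilon>0$, there is a trajectory of (2) from $0$ whose input begins with $\varepsilon\bar{\mathbf u}$ and which satisfies $|x(t)|+|u(t)|=O(\varepsilon\sigma^t)$.

Under (ii), repeated use of $q$ gives $\omega(x(t))+|u(t)|\le C\sigma^t\omega(x(0))$. Both properties follow from (1) and $\omega(E_N(\varepsilon\bar{\mathbf u}))=O(\varepsilon)$.

Under (i), property (a) is (5) with $d=0$. For (b), let $N$ be the length of $\bar{\mathbf u}$. Start at $0$, choose recursively $d(t)=\varepsilon\bar u(t)-u(t)$ for $t<N$, and set $d(t)=0$ afterwards. By causality and (5), $|u(t)|\le C\max_{s<t}|d(s)|$, so $d=O(\varepsilon)$. Now (5) gives (b) for the applied input $u+d$.

From here on we take $\theta\ge\sigma$.

*Property (a) implies (H1).* Neither statement depends on the coordinates. For this step we may thus use a larger depth $K$, with $a(K-1)\ge1$. If (H1) fails, the unstable subspace of $A_K$ contains a unit vector $v$. Apply (a) to $x(0)=(0,\dots,0,\varepsilon^{K-1}v)$. Lemma 12 with $\ell=K-1$ gives $\varepsilon^{K-1}=O(\varepsilon^K)$, which is false.

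*Property (b) implies (H2).* Return to the given coordinates and take $\bar{\mathbf u}$ regular for $\Sigma_{K-1}$, of length $N$. By Lemma 12 with $\ell=K$, the rescaled trajectories $(\delta_{1/\varepsilon}x(t),u(t)/\varepsilon)$ are $O(\theta^t)$. By a diagonal argument and (7), a subsequence converges to a decaying trajectory of (6) from $0$ whose input begins with $\bar{\mathbf u}$.

Let $\eta$ be a one-sided unstable mode of order $k$. By regularity, we can perturb the first $N$ inputs so that $x_{<k}(N)$ is unchanged while $\eta x_k(N)$ decreases by some $\tau>0$. Keep all later inputs. Then $x_{<k}(t)\to0$, whereas
$$\eta x_k(t)=-\tau\lambda^{t-N}+o(1).$$
This contradicts (9). ∎

### 4.5. Consequences and limits of the test

**Corollary 13.** *Under the assumptions of Theorem 8, suppose that for each even $k\ge2$ the map induced by $A$ on $L_k/L_{k-1}$ has no eigenvalue in $[1,\infty)$. Then statements (i)–(iii) are equivalent to (H1), and also to the open-loop property (a).*

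*Proof.* Condition (H2) is void, so (H1) implies (i)–(iii). We have shown that (i) implies (a) and that (a) implies (H1). ∎

The hypothesis holds if $\operatorname{rank}[\lambda I-A,B]=n$ for all real $\lambda\ge1$, because $\operatorname{im}B\subseteq L_1$. It also holds if $L_k=L_{k-1}$ for all even $k$, which is the analogue of the Hermes–Sussmann condition.

**Remark 14.** Suppose that the test holds. Take $M$, $c$ and $C$ from Definition 1 for $V=\omega$. The contractive optimal control problem of [1], with decay factor $c$ and the additional bound $|\mathbf u|\le C\omega(\xi)$, is then feasible near $0$. Every choice of feasible inputs stabilizes exponentially with respect to $\omega$. Moreover, Lemma 10 uses only $\hat g$, so its feedback works for all smooth systems with the same Taylor polynomial of degree $K$.

The gain requirement cannot be dropped from Theorem 8. The system $z^+=2z+u_1^2-u_2^4$ has property (a), but it has a one-sided unstable mode of order $2$.

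**Example 15.** For $|\lambda|>1$ and $b\ge0$, consider
$$y^+=\tfrac12y+u^2,\qquad z^+=\lambda z+u^4-b\,yu^2.$$
Here $B=0$. No state with $y>0$ can be steered to $0$ in finite time.

No norm is a local fs-CLF. Otherwise, for arbitrarily large $M$, the states $(0,r)$ with small $r>0$ could be steered in $M$ steps to states of size at most $C_0r$, with $C_0$ independent of $M$. The first equation would force $u(t)^2=O(r)$ for $t<M$. Then $z(M)=\lambda^Mr+O(r^2)$, which is impossible once $|\lambda|^M>C_0$.

Give $y$ weight $2$ and $z$ weight $4$. The system equals its approximation, and $E_2$ has generic rank $2$. The coordinates are thus adapted with $K=5$, we have $L=\mathbb R^2$, and
$$\omega(y,z)=\max\{|y|^{1/2},|z|^{1/4}\}.$$
For $\lambda<-1$, Corollary 13 shows that $\omega$ is a local fs-CLF.

For $\lambda>1$, start at $0$ and write $u(t)^2=\lambda^{t/2}w_t$. Then
$$\lambda^{1-N}z(N)=\sum_{t<N}w_t^2-b\sum_{j\ge1}2^{1-j}\lambda^{-j/2}\sum_{j\le t<N}w_tw_{t-j}.$$
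The coefficients $2^{1-j}\lambda^{-j/2}$ sum to $1/(\sqrt\lambda-\frac12)$. If $b\le\sqrt\lambda-\frac12$, the Cauchy–Schwarz inequality gives $z\ge0$ on $\mathcal R$, so (H2) fails. For larger $b$, taking $w_t=1$ on a long interval gives $z(N)<0$, while a single pulse gives $z>0$. With zero input afterwards, $y\to0$ and $|z|\to\infty$, so (9) fails for both signs.

Hence, for $\lambda>1$, the system is finite-gain stabilizable if and only if $b>\sqrt\lambda-\frac12$.

In general no algorithm can decide the sign condition. We use two classical results: it is undecidable whether an integer polynomial has a zero with entries in $\mathbb N$ [21], and the first-order theory of the real field is decidable [22].

**Proposition 16.** *For polynomial systems with rational coefficients, the statements of Theorem 8 are undecidable. This holds even if $L=\mathbb R^n$ and $A$ has the simple eigenvalue $2$ and otherwise only the eigenvalue $1/2$. On this class, the least $M$ in (ii), when it exists, has no computable upper bound.*

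*Proof.* Let $p\in\mathbb Z[X_1,\dots,X_\ell]$. Put $h=2p^2-1$, and let $\Delta$ be its degree. Let $H(y)$ arise from $h$ by replacing each monomial $\prod_{i=1}^\ell X_i^{j_i}$ by $\prod_{i=1}^\ell y_{i,j_i}$. With inputs $u_1,\dots,u_\ell,v$, consider
$$y_{i,j}^+=\frac12\sum_{s=0}^j\binom js y_{i,s}+\mathbf 1_{\{j=0\}}u_i^2,\qquad z^+=2z+v^2H(y)+v^{2\ell+2},$$
where $1\le i\le\ell$ and $0\le j\le\Delta$. Starting from $0$, and with $0^0=1$,
$$y_{i,j}(t)=\sum_{\nu<t}a_{i,\nu}\,\nu^j,\qquad a_{i,\nu}=2^{-\nu}u_i(t-1-\nu)^2.$$
Consequently
$$H(y(t))=\sum_{\nu_1,\dots,\nu_\ell<t}a_{1,\nu_1}\cdots a_{\ell,\nu_\ell}\,h(\nu_1,\dots,\nu_\ell).$$

With weight $2$ for $y$ and weight $2\ell+2$ for $z$, the system equals its approximation. Its reachable set has interior points, because Vandermonde matrices are invertible and the last value of $v$ changes only $z$. So the coordinates are adapted with $K=2\ell+3$, and $L=\mathbb R^n$.

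If $p$ has no zero in $\mathbb N^\ell$, then $H\ge0$ and $z\ge0$ on $\mathcal R$, and (H2) fails. If $p$ has a zero, one pulse in each $u_i$ produces $H(y)<0$ with $z=0$. A small $v\ne0$ then makes $z$ negative, and a large one makes it positive. Zero input afterwards violates (9) for either sign, so (H2) holds. This proves undecidability.

For fixed $M$, statement (ii) for this system is a first-order sentence over the reals. A computable bound on $M$ would therefore decide (ii). ∎

## 5. Conclusions and outlook

For smooth systems with $\operatorname{rank}[A,B]=n$, one weighted norm is a local fs-CLF exactly when some controller achieves local exponential stabilization with finite actuator gain. A continuous periodic feedback then exists. The only obstructions are unstable modes that are not reached at finite order and one-sided real unstable modes of even order.

The proof gives no estimate of $M$, and Proposition 16 excludes a computable one in general. Explicit bounds in the setting of Corollary 13 would be useful for MPC. It also remains open how to treat state and input constraints, systems violating the rank condition, and the closed target sets considered in [1].
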